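# Extreme k-Center Clustering with a Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering a massive dataset is hardest when even the centers do not fit on one machine. For Euclidean $k$-center in constant dimension, the best constant-round algorithms in this regime either lose a factor $2+\eta$ in the radius or open more than $k$ centers. We give a deterministic constant-round algorithm with $\widetilde O(n^\varepsilon)$ space per machine and $\widetilde O(n)$ total work that opens at most $k$ centers. It serves every point within twice the optimal radius, and all but $o(n)$ points within the optimal radius itself. Under the one-versus-two-cycles conjecture, the factor 2 is best possible in every dimension $d\ge3$, even with $o(\log n)$ rounds and $k+k^{0.99}$ centers.

## 1 Introduction

Many distributed clustering methods shrink the data until a single machine can finish the job. This plan fails when the number of clusters exceeds the memory of a machine. The centers must then be chosen in many places at once, while their total number obeys one global budget. In this paper we determine how much solution quality this costs for $k$-center in low-dimensional Euclidean space.

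**Problem Statement:** The input is a set $V$ of $n$ points in $\mathbb R^d$, for a constant $d$, and an integer $1\le k<n$. The cost of a set $S$ of centers is $\max_{v\in V}\operatorname{dist}(v,S)$, and OPT is the least cost achievable with $k$ centers. Bateni et al. (2021) require $S\subseteq V$, whereas Czumaj et al. (2025) allow $S\subseteq\mathbb R^d$. We call these the *discrete* and the *continuous* versions, and all our results hold for both. Coordinates are integers of $O(\log n)$ bits, so $\frac12\le\mathrm{OPT}\le n^{O(1)}$.

**Approximation Algorithms:** Sequentially, a factor of 2 is achieved by the farthest-point heuristic (Gonzalez 1985) or by a maximal set of well-separated points (Hochbaum and Shmoys 1985). Ratios close to 1 are NP-hard already in the plane (Feder and Greene 1988).

**Scalable Distributed Algorithms:** In the Massively Parallel Computation (MPC) model, machines exchange messages in synchronous rounds, and the traffic of a machine in a round is bounded by its space. Early algorithms for $k$-center need $\Omega(k)$ space per machine (Ene, Im, and Moseley 2011; Malkomes et al. 2015; Ceccarello, Pietracaprina, and Pucci 2018).

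Bateni et al. (2021) were the first to work with $\widetilde O(n^\varepsilon)$ space for every $k$ and every constant $\varepsilon>0$. With $O(\log\log n)$ rounds and $\widetilde O(n^{1+\varepsilon})$ work, they obtain an $O(\log\log\log n)$-approximation that has $k(1+o(1))$ centers. Coy, Czumaj, and Mishra (2023) lowered the ratio to $O(\log^*n)$. Czumaj et al. (2025) then gave two randomized constant-round algorithms: a $(2+\eta)$-approximation with $k$ centers, and a $(1+\eta)$-approximation with $(1+\eta)k$ centers. These remain the best known bounds (see Czumaj et al. 2026).

Three questions are left open. First, both algorithms round the input to a grid and use space growing as $\eta^{-\Theta(d)}$, so they do not reach the sequential factor 2. Second, they force a choice between respecting the budget and obtaining a near-optimal radius. Third, they do not say whether 2 is the right factor in this model.

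### 1.1 Our Approach and Contribution

Our main result removes the $\eta$ and combines the two kinds of guarantee.

**Theorem 1.1.** *Fix $d\ge1$ and $\varepsilon\in(0,1)$. There are a function $\delta=\delta(n)\to0$ and a deterministic $O(1)$-round MPC algorithm, with $\widetilde O(n^\varepsilon)$ space per machine and $\widetilde O(n)$ total space and work, that computes a set $S$ of at most $k$ centers such that:*

*(a) every point is within distance $2\,\mathrm{OPT}$ of $S$;*

*(b) all but at most $\delta n$ points are within distance $\mathrm{OPT}$ of $S$;*

*(c) adding at most $\delta k$ input points, which the algorithm also finds, brings the cost down to at most $(1+\delta)\mathrm{OPT}$.*

Part (a) improves the first result of Czumaj et al. (2025). Part (b) says that the same $k$ centers lose nothing on almost all of the data. Part (c) recovers their second result by extending that same solution. The radius in (b) cannot be lowered: on $k$ far-apart pairs of equal length, any $k$ centers leave half the points at distance at least OPT. The radius in (a) is conditionally optimal as well.

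**Theorem 1.2.** *Assume the one-versus-two-cycles conjecture. Fix $\eta\in(0,1)$, $\gamma\in[0,1)$ and $0<\varepsilon<(1-\gamma)/2$. No $o(\log n)$-round MPC algorithm with $\widetilde O(n^\varepsilon)$ space per machine and polynomial total space can, on every input in $\mathbb R^3$ and with probability at least $1/2$, return at most $k+k^\gamma$ centers of cost at most $(2-\eta)\mathrm{OPT}$.*

Thus, under the conjecture, the best ratio attainable with $k$ centers in constant rounds for all $\varepsilon$ is exactly 2 whenever $d\ge3$. We make no optimality claim for the plane.

The algorithm rests on two ideas. The first is a way to cut the instance without spending extra centers. We divide space into rooms separated by thin walls, and cover the walls by balls of radius $2r$ around points that are more than $2r$ apart. If $r\ge\mathrm{OPT}$, each of these balls swallows its own optimal cluster. What remains splits into independent rooms, in which we solve a small summary exactly at radius $r$.

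The second idea replaces the search for $r$. Within each dyadic range of radii, every local decision of our algorithm changes only a constant number of times. We can therefore run it *for all real radii at once* and keep the least radius at which it opens at most $k$ centers.

Our contribution is theoretical. The constants grow quickly with $d$, the function $\delta$ decays very slowly, and we report no experiments.

### 1.2 Roadmap of the Paper

Section 2 presents the subroutine PACK and a method for summarizing a grid cell. Section 3 combines them into FIXED-RADIUS, a simplified algorithm that is given a radius. Section 4 presents ALL-RADII and proves Theorem 1.1. Section 5 proves Theorem 1.2.

### 1.3 Other Related Works

Our walls come from the shifting technique of Hochbaum and Maass (1985), and charging separated points to distinct optimal clusters is the argument of Hochbaum and Shmoys (1985). Czumaj et al. (2025) already use colored regions, shifting and exact local solutions in MPC. Simulating a decision procedure at an unknown threshold is in the spirit of parametric search (Megiddo 1983). Our summaries use the merge-and-reduce method of Matoušek (1995).

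Sequentially, Cohen-Addad, Feldmann, and Saulpic (2021) give a bicriteria scheme for doubling metrics. Harris et al. (2019) also improve the distance of a typical point, by constructing random solutions in general metrics with expected distance below $2\,\mathrm{OPT}$. In MPC, Czumaj et al. (2025) treat growing dimension as well, and we do not improve those bounds.

Chains of nearby points serve as wires in the hardness proof of Feder and Greene (1988). Yaroslavtsev and Vadapalli (2018) embed cycles into normed spaces to obtain conditional MPC lower bounds for single-linkage clustering. Section 5 draws on both. Its use of a third dimension is natural, since connectivity of embedded planar graphs takes only constant rounds (Chang and Zheng 2024).

## 2 A Grid-based Packing Procedure

Sorting and prefix sums take $O(1/\varepsilon)$ rounds deterministically, with linear space and near-linear work (Goodrich 1999; Goodrich, Sitchinava, and Zhang 2011). The same holds for broadcasting and aggregating within groups of items that share a key. We store lengths through their squares, which will be rationals of $O(\log n)$ bits.

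Fix a *scale* $\rho$ and a radius $r\in[\rho,2\rho)$. Partition $\mathbb R^d$ into half-open cubes of side $\rho/d$, called *cells* and indexed by $z\in\mathbb Z^d$. Let $V_z$ be the set of input points in cell $z$. Every cell has diameter at most $\rho\le r$.

Put $w=4d$. Two cells are *neighbors* if their indices differ by at most $w$ in every coordinate. A cell has $D=(2w+1)^d$ neighbors, including itself, and

$$\text{points in cells that are not neighbors are more than }2r\text{ apart.}\tag{1}$$

The *color* of cell $z$ is $z\bmod(w+1)$, taken coordinatewise. There are $\chi=(w+1)^d$ colors, and distinct cells of one color are never neighbors.

The basic operation is to **test** a nonempty cell $z$ against a set $W$. Let $W_z$ be the part of $W$ in the neighbors of $z$. Let $p$ be the point of $V_z$ farthest from $W_z$, with ties broken lexicographically and $\operatorname{dist}(p,\emptyset)=\infty$. The cell *reports* $p$ if $\operatorname{dist}(p,W_z)>2r$, and otherwise it reports nothing.

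**Algorithm 1** PACK$(Z,r)$

**Input:** a set $Z$ of nonempty cells, radius $r$

1. $W\leftarrow\emptyset$.
2. For each of the $\chi$ colors, in a fixed order:
   - test all cells of $Z$ of this color against $W$, in parallel;
   - add the reported points to $W$.

**Output:** $W$

### 2.1 Analysis of Separation and Coverage

**Lemma 2.1.** *If a cell $z$ tested against $W$ reports $p$, then $\operatorname{dist}(p,W)>2r$. If it reports nothing, all of $V_z$ is within $2r$ of $W$.*

*Proof.* The first claim follows from the test and (1). The second holds because the tested point is the farthest one. □

**Lemma 2.2.** *The points returned by* PACK *are pairwise more than $2r$ apart, and every input point in a cell of $Z$ is within $2r$ of one of them.*

*Proof.* Points added with different colors are separated by Lemma 2.1, and points added with the same color by (1). A cell that reports a point lies within $\rho$ of it. The other cells are covered by Lemma 2.1. □

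In particular, taking $Z$ to be all nonempty cells gives an exact maximal independent set of a unit ball graph in $O(1)$ rounds. Czumaj et al. (2025) list this task as open even in the plane.

### 2.2 Analysis of the Dependence on the Radius

A *step function* is a function on $[\rho,2\rho)$ that is constant on each interval of a finite partition into intervals of the form $[x,y)$. We call these intervals its *pieces*.

**Lemma 2.3.** *Fix $\rho$ and $Z$. Run* PACK$(Z,r)$, *and then test every nonempty cell outside $Z$ against the output. The report of each cell is a step function of $r$ with $O(1)$ pieces. All these functions can be computed in $O(1)$ rounds with $\widetilde O(n)$ total space and work.*

*Proof.* Regard the colors as stages $1,\dots,\chi$ and the final tests as stage $\chi+1$. We show by induction that the report of a cell $z$ tested in stage $i$ has at most $(2D)^i$ pieces. In stage 1 it has one piece.

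For $i>1$, the set $W_z$ is determined by the reports of at most $D$ cells from earlier stages. The common refinement of their partitions has at most $D(2D)^{i-1}$ pieces. On each of them $W_z$ is fixed, and hence so is the farthest point $p$. The condition $2r<\operatorname{dist}(p,W_z)$ splits the piece into at most two intervals of the required form. This completes the induction.

To execute a stage, each of its cells collects the tables of its neighbors and broadcasts them to its points. It then computes one maximum for each piece of the refinement. This takes $O(1)$ primitive operations on $O(n)$ words, and the number of stages is constant. □

### 2.3 Summarizing a Cell

A cell may hold more points than a machine, so we will replace it by a small subset. Until Section 4.3, $\delta\in(0,1)$ is a constant and $n$ is sufficiently large.

**Lemma 2.4.** *For every constant $t$, we can compute a set $Q_z\subseteq V_z$ of constant size for each nonempty cell $z$, such that:*

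*(i) every point of $V_z$ is within $\delta\rho$ of $Q_z$;*

*(ii) any collection of at most $t$ closed balls that covers $Q_z$ misses at most $\delta|V_z|/2$ points of $V_z$.*

*The computation is deterministic and takes $O(1/\varepsilon^2)$ rounds and $\widetilde O(n)$ total space and work.*

*Proof.* For (i), split the cell into $\lceil1/\delta\rceil^d$ equal subcubes and put one input point from each nonempty subcube into $Q_z$.

For (ii), call the complement of a union of at most $t$ closed balls a *range*. An *$\alpha$-approximation* of a list of points is a list drawn from it such that, for every range, the fractions of the two lists lying in the range differ by at most $\alpha$.

We use the following theorem of Chazelle and Matoušek (1996). If the subsets that the ranges cut out of any $m$ elements can be listed in time $m^{O(1)}$, then for constant $\alpha$ an $\alpha$-approximation of size at most a constant $q_0$ can be computed deterministically in linear time. The hypothesis holds here, because balls lift to halfspaces in $\mathbb R^{d+1}$ and $t$ is constant. Repeated points are treated as distinct elements. By repeating all output entries equally often, we give every approximation length exactly $q=q_0!$.

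Let $s=\lfloor n^{\varepsilon/2}\rfloor$, $h=\lceil5/\varepsilon\rceil$ and $\alpha=\delta/(2h)$. Start with the list $\Lambda_1=V_z$. Given $\Lambda_i$, cut it into chunks of length $s$, the last one possibly shorter, and compute an $\alpha$-approximation of each chunk on one machine. Add the approximation of the last chunk to $Q_z$, and concatenate the other approximations to form $\Lambda_{i+1}$. A nonempty list satisfies $|\Lambda_{i+1}|<(q/s)|\Lambda_i|\le n^{-\varepsilon/5}|\Lambda_i|$. Hence $\Lambda_{h+1}$ is empty, and at most $hq$ points are added. Each of the $h$ levels takes $O(1/\varepsilon)$ rounds.

Consider a range disjoint from $Q_z$. Let $\varphi_i$ be the fraction of $\Lambda_i$ inside it, with $\varphi_i=0$ for an empty list. The range contains at most an $\alpha$ fraction of the last chunk. The other chunks have equal lengths, as do their approximations, so the range contains at most a $\varphi_{i+1}+\alpha$ fraction of their union. Thus $\varphi_i\le\varphi_{i+1}+\alpha$, and $\varphi_1\le h\alpha=\delta/2$. □

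## 3 A Simplified Algorithm

We next describe FIXED-RADIUS. It meets the distance guarantees of Theorem 1.1 with $r$ in place of OPT, and it respects the budget whenever $r\ge\mathrm{OPT}$.

### 3.1 Algorithm Description

Let $L=\lceil12dD/\delta\rceil$. For a cell $z$, write $u_j=\lfloor z_j/w\rfloor$. Given a shift $a\in\{0,\dots,L-1\}$, we call $z$

- a *wall cell* if $u_j\equiv a\pmod L$ for some $j$;
- a *border cell* if $u_j\equiv a-1$, $a$ or $a+1\pmod L$ for some $j$;
- an *inner cell* if it is not a border cell.

The values $u_j$ of two neighbors differ by at most 1, so every neighbor of a wall cell is a border cell.

Group the non-wall cells into *rooms* according to the vector $(\lfloor(u_j-a)/L\rfloor)_{j\le d}$. A room has at most $t=(wL)^d$ cells, and we apply Lemma 2.4 with this $t$. For cells in different rooms, some $u_j$ differs by at least 2. Such cells are therefore not neighbors.

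To choose the shift, let $m$ be the number of nonempty cells and give each of them weight $|V_z|/n+1/m$. The total weight is 2, and each cell is a border cell for at most $3d$ shifts. We take a shift that minimizes the weight of the border cells, so that

$$\sum_{\text{nonempty border cells }z}\Big(\frac{|V_z|}{n}+\frac1m\Big)\le\frac{6d}{L}\le\frac{\delta}{2D}.\tag{2}$$

The shift and the sets $Q_z$ depend on $\rho$ but not on $r$.

**Algorithm 2** FIXED-RADIUS$(V,r)$

**Input:** points $V$, radius $r\in[\rho,2\rho)$

1. $W\leftarrow$ PACK(nonempty wall cells, $r$).
2. Test every nonempty border cell that is not a wall cell against $W$. Mark the reported points as *demands*.
3. For every nonempty inner cell $z$, mark all of $Q_z$ as demands.
4. For each room $R$, find a smallest set $S_R$ of allowed centers that covers the demands of $R$ with radius $r$. These centers may lie outside $R$.

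**Output:** $S(r)=W\cup\bigcup_RS_R$ and the count $f(r)=|W|+\sum_R|S_R|$

Let $S'$ consist of one input point from every nonempty border cell.

### 3.2 Analysis of Approximation Ratio

**Lemma 3.1.** *For every $r$:*

*(a) all points are within $2r$ of $S(r)$;*

*(b) all but at most $\delta n$ points are within $r$ of $S(r)$;*

*(c) all points are within $(1+\delta)r$ of $S(r)\cup S'$.*

*Proof.* (a) Lemma 2.2 handles the wall cells, and Lemma 2.1 handles the cells that report nothing in line 2. Every other nonempty cell contains a demand. That demand is within $r$ of a center, and the cell has diameter at most $r$.

(b) One input point from each nonempty cell of a room is a feasible choice in line 4, so $|S_R|\le t$. For an inner cell $z$ of $R$, the balls of radius $r$ around $S_R$ cover $Q_z$. By Lemma 2.4(ii), they miss at most $\delta|V_z|/2$ points of $V_z$. The border cells contain at most $\delta n/2$ points in total, by (2).

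(c) A point in a border cell is within $\rho$ of $S'$. A point in an inner cell is within $\delta\rho$ of a demand, by Lemma 2.4(i). □

### 3.3 Analysis of Number of Centers

The next lemma shows that separating the rooms costs no additional centers.

**Lemma 3.2.** *If $r\ge\mathrm{OPT}$, then $f(r)\le k$.*

*Proof.* Consider the family consisting of the singletons $\{p\}$ for $p\in W$ and of the demand sets of the rooms. Points from different members of this family are more than $2r$ apart:

- For two points of $W$, this is Lemma 2.2.
- For a point of $W$ and a demand from line 2, it is Lemma 2.1.
- For a point of $W$ and a demand from line 3, it follows from (1), since no inner cell neighbors a wall cell.
- For demands in different rooms, it again follows from (1).

Take the balls of radius $r$ around the optimal centers. They cover $V$, and each of them meets at most one member of the family. Every singleton is met by at least one ball. The demands of a room $R$ are met by at least $|S_R|$ balls, by the minimality of $S_R$. Summing over the family gives $f(r)\le k$. □

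**Lemma 3.3.** *If $f(r)\le k$, then $|S'|\le\delta k$.*

*Proof.* By Lemma 3.1(a) and (1), every nonempty cell neighbors a cell that contains a center. Hence $m\le Dk$, and (2) gives $|S'|\le\delta m/(2D)\le\delta k$. □

## 4 The Final Algorithm

It remains to find a radius $r\le\mathrm{OPT}$ with $f(r)\le k$. Trying the powers of $1+\eta$ could overshoot OPT and would bring back the ratio $2+O(\eta)$. Instead, we compute the entire function $f$, which need not be monotone.

### 4.1 Algorithm Description

We use the $O(\log n)$ scales $\rho=\frac12,1,2,\dots$ whose intervals $[\rho,2\rho)$ cover all possible values of OPT. For each $r$, the notation $f(r)$ and $S(r)$ refers to the scale containing $r$.

**Algorithm 3** ALL-RADII$(V,k)$

**Input:** points $V$, budget $k$

**Phase 1** (all scales in parallel):

1. Compute the shift and the sets $Q_z$.
2. Compute the report of every nonempty border cell, and the set $S_R$ of every nonempty room, as step functions of $r$.

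**Phase 2:**

3. Compute $f$, and find the least $r^*$ with $f(r^*)\le k$.

**Output:** $S(r^*)$, together with the set $S'$ of its scale

### 4.2 Analysis of Phase 1

**Lemma 4.1.** *At each scale, every $S_R$ can be chosen to be a step function of $r$ with $O(1)$ pieces. Phase 1 takes $O(1)$ rounds and $\widetilde O(n)$ total space and work.*

*Proof.* Choosing the shift requires $L$ global sums. Lemma 2.4 provides the sets $Q_z$, and Lemma 2.3 provides the reports.

Fix a nonempty room $R$. Its demand set is a step function with $O(1)$ pieces, since $R$ has $O(1)$ cells. For the same reason, the set $Q_R$ of points that are demands of $R$ for *some* $r\in[\rho,2\rho)$ has constant size. Gather these data on one machine. For each nonempty $X\subseteq Q_R$, define

$$\operatorname{rad}(X)=\min_c\max_{x\in X}\|c-x\|,$$

where $c$ ranges over the allowed centers. We need this value, and a minimizer, only when it is less than $2\rho$.

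In the continuous version, the machine computes the smallest ball enclosing $X$ directly. In the discrete version, a minimizer with value below $2\rho$ lies in a neighbor of a nonempty cell of $R$. We broadcast $Q_R$ to the input points in those cells. Each point evaluates itself as a center for all $2^{|Q_R|}-1$ sets $X$, and we aggregate the minimum for each pair $(R,X)$. A point receives lists from at most $D$ rooms, so this involves $O(n)$ words in total.

Now $|S_R|$ is the least number of sets $X\subseteq Q_R$ with $\operatorname{rad}(X)\le r$ that cover the demands at radius $r$. Their minimizers form $S_R$. This is a set cover instance of constant size. It changes only where the demand set changes or where $r$ reaches a value $\operatorname{rad}(X)$, so it is a step function with $O(1)$ pieces. The machine solves it on each piece by exhaustive search.

Running all scales together multiplies the total space and work by $O(\log n)$. □

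### 4.3 Analysis of Phase 2

*Proof of Theorem 1.1.* At each scale, $f$ is a sum of $O(n)$ step functions with $O(1)$ pieces each, one for every nonempty wall cell and one for every nonempty room. Each summand emits its initial value and its jumps. We sort the jumps by position, combine those at equal positions, and take prefix sums. This gives the value of $f$ on every piece.

By Lemma 3.2, $f(\mathrm{OPT})\le k$. Every piece contains its left endpoint, so the least $r^*$ with $f(r^*)\le k$ exists, and $r^*\le\mathrm{OPT}$. We find $r^*$ by one aggregation and broadcast it. The cells and rooms then read their centers from their tables. The output has at most $k$ centers, and Lemmas 3.1 and 3.3 give (a), (b) and (c).

Finally, we let $\delta$ depend on $n$. The number of rounds is $O(\chi/\varepsilon+1/\varepsilon^2)$, which does not involve $\delta$. That parameter affects only the sizes of summaries and tables and the local running times. It multiplies them by at most some $g(\delta)$, computable from $d$, $\varepsilon$ and $\delta$. Let $\delta(n)\to0$ slowly enough that $g(\delta(n))=O(\log n)$. Then the inequality $q/s\le n^{-\varepsilon/5}$ used in Lemma 2.4 holds for large $n$, and the additional factors are absorbed by the $\widetilde O$ notation. □

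## 5 Lower Bounds

We use the following standard form of the one-versus-two-cycles conjecture (see Ghaffari, Kuhn, and Uitto 2019).

**Conjecture.** *For every constant $\sigma<1$, an MPC algorithm with $O(N^\sigma)$ space per machine and polynomially many machines needs $\Omega(\log N)$ rounds to distinguish, with high probability, one cycle on $N$ vertices from two cycles on $N/2$ vertices.*

We draw the cycles as gently curved necklaces of points. On such a necklace, almost doubling the radius does not let a ball cover more points. The number of centers needed then reveals divisibility properties of the necklace lengths.

**Lemma 5.1.** *Fix an integer $K\ge20$. Let $G$ be a disjoint union of cycles with edges $1,\dots,N$, and give each edge $j$ a residue $b_j$ modulo 6. In $O(1)$ rounds we can construct $O(N^2)$ points of $K^{-1}\mathbb Z^3$, forming one cyclic sequence (a necklace) for each cycle $C$ of $G$, such that:*

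*(i) the necklace of $C$ has more than three points, and its length is congruent to $\sum_{j\in C}b_j$ modulo 6;*

*(ii) consecutive points of a necklace are at distance at most $A=1+2/K$;*

*(iii) all other pairs of points are at distance at least $B=2-15/K$.*

*Proof.* **Drawing the graph.** Number the vertices $1,\dots,N$. Vertex $i$ has two *ports*, $2i$ and $2i+1$, one for each incident edge. Draw it as the segment from $(2i,0,0)$ to $(2i+1,0,0)$. If edge $j$ joins ports $x$ and $x'$, draw it as the path

$$(x,0,0)\to(x,0,j)\to(x,1,j)\to(x',1,j)\to(x',0,j)\to(x',0,0).$$

Different edges use different ports and different heights. We therefore obtain disjoint simple closed polygons in the integer lattice, one for each cycle, of total length $O(N^2)$.

**Smoothing.** Each lattice point on a polygon owns the two halves of unit segments incident to it. If they are perpendicular, replace them by the tangent quarter circle of radius $1/2$. Call the resulting straight or curved piece the *link* of that lattice point.

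Every point of a link is within $(1-1/\sqrt2)/2$ of the two halves it replaces. Now take two distinct lattice points that are not consecutive on a polygon. Their halves are at distance at least $1/\sqrt2$: the underlying unit segments are either disjoint, and so at distance at least 1, or they meet at a third lattice point at an angle of at least $90^\circ$. Their links are thus at distance at least $\sqrt2-1>1/3$.

Scale the picture by $K$. The curves have continuous tangents and curvature at most $2/K$. Projecting an arc of length $\ell\le2K$ onto the tangent at its midpoint shows that its endpoints are at distance at least

$$\int_{-\ell/2}^{\ell/2}\cos(2x/K)\,dx=K\sin(\ell/K).\tag{3}$$

**Placing the points.** Cut the curves at the midpoints of the vertex segments. This leaves one arc for each edge $j$, of some length $\ell_j\ge K$. Let $m_j$ be the least integer with $m_j\ge\ell_j$ and $m_j\equiv b_j\pmod6$. Divide the arc into $m_j$ steps of equal length, and take the endpoints of all steps as our points. This gives (i), and every step has length between $1-6/K$ and 1.

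Consider two nonconsecutive points. If their links are neither equal nor consecutive, they are more than $K/3>2$ apart. Otherwise they are joined by an arc of length between $\ell_0=2-12/K$ and $2K$. By (3), their distance is at least

$$K\sin(\ell_0/K)\ge\ell_0-\frac{\ell_0^3}{6K^2}\ge2-\frac{13}{K}.$$

Finally, move each point by at most $1/K$ to the grid $K^{-1}\mathbb Z^3$. This yields (ii) and (iii).

Ports are assigned by sorting. After that, each point is determined by its edge, the two ports and the residue of that edge, and its index along the arc. Hence the construction takes $O(1)$ rounds. □

*Proof of Theorem 1.2.* Take $K=\lceil20/\eta\rceil$, so that $B/A\ge2-19/K>2-\eta$. To treat both versions together, let

$$(\kappa,A',B')=\begin{cases}(3,\,A,\,B)&\text{in the discrete version,}\\(2,\,A/2,\,B/2)&\text{in the continuous version.}\end{cases}$$

By Lemma 5.1(ii), any $\kappa$ consecutive points fit in a ball of radius $A'$ with an allowed center. By (i) and (iii), a ball of radius less than $B'$ with an allowed center contains at most $\kappa$ points, all from one necklace.

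Let $G$ be an instance of the cycle problem. For each $j=2,\dots,N$ in parallel, apply Lemma 5.1 with $b_1=1$, $b_j=5$ and all other residues 0. The number $n_0$ of points is divisible by 6. Put

$$k_0=n_0/\kappa,\qquad M=\lfloor k_0^{\gamma/(1-\gamma)}\rfloor+1,\qquad k=Mk_0.$$

Then $M>k^\gamma$. Let $I_j$ be the $k$-center instance made of $M$ copies of the point set, translated by multiples of $(0,2K,0)$. Different copies are more than 2 apart. Multiplying by $K$ makes the coordinates integers of $O(\log n)$ bits, and we ignore this scaling below.

If $G$ is one cycle, every necklace of every $I_j$ has length divisible by $\kappa$, so $\mathrm{OPT}\le A'$. A successful run of the supposed algorithm then returns at most $k+k^\gamma$ centers of cost less than $B'$.

If $G$ is two cycles, some edge $j$ is not on the cycle containing edge 1. Each copy in $I_j$ then has two necklaces, with lengths congruent to 1 and 5 modulo 6. Covering them with radius less than $B'$ takes at least $k_0+1$ centers. Covering all of $I_j$ takes at least $k+M>k+k^\gamma$ centers.

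Run the algorithm $O(\log N)$ times in parallel on each $I_j$. Evaluate the size and cost of every output by comparing all points with all centers, which takes $O(1)$ rounds and polynomial total space. Answer "one cycle" exactly when every $I_j$ has an output with at most $k+k^\gamma$ centers and cost less than $B'$. This answer is correct with high probability.

Each instance has $n=Mn_0=O(N^{2/(1-\gamma)})$ points. Since $2\varepsilon/(1-\gamma)<1$, the space per machine is $O(N^\sigma)$ for some $\sigma<1$. An algorithm with $o(\log n)$ rounds would therefore solve the cycle problem in $o(\log N)$ rounds, contrary to the conjecture. □

## References

Bateni, M.; Esfandiari, H.; Fischer, M.; and Mirrokni, V. 2021. Extreme k-center clustering. In *AAAI*.

Ceccarello, M.; Pietracaprina, A.; and Pucci, G. 2018. Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. arXiv:1802.09205.

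Chang, Y.-J.; and Zheng, D. W. 2024. Fully scalable massively parallel algorithms for embedded planar graphs. In *SODA*. arXiv:2304.07441.

Chazelle, B.; and Matoušek, J. 1996. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms* 21(3): 579–597.

Cohen-Addad, V.; Feldmann, A. E.; and Saulpic, D. 2021. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM* 68(6). arXiv:1812.08664.

Coy, S.; Czumaj, A.; and Mishra, G. 2023. On parallel k-center clustering. In *SPAA*. arXiv:2304.05883.

Czumaj, A.; Gao, G.; Ghaffari, M.; and Jiang, S. H.-C. 2025. Fully scalable MPC algorithms for Euclidean k-center. In *ICALP*. arXiv:2504.16382.

Czumaj, A.; Jiang, S. H.-C.; Jin, Y.; Lou, J.; and Wang, W. 2026. Fully scalable MPC algorithms for Euclidean clustering: Constant approximation in constant rounds. arXiv:2604.00954.

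Ene, A.; Im, S.; and Moseley, B. 2011. Fast clustering using MapReduce. In *KDD*.

Feder, T.; and Greene, D. 1988. Optimal algorithms for approximate clustering. In *STOC*.

Ghaffari, M.; Kuhn, F.; and Uitto, J. 2019. Conditional hardness results for massively parallel computation from distributed lower bounds. In *FOCS*.

Gonzalez, T. F. 1985. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38: 293–306.

Goodrich, M. T. 1999. Communication-efficient parallel sorting. *SIAM Journal on Computing* 29(2): 416–432.

Goodrich, M. T.; Sitchinava, N.; and Zhang, Q. 2011. Sorting, searching, and simulation in the MapReduce framework. In *ISAAC*.

Harris, D. G.; Li, S.; Pensyl, T.; Srinivasan, A.; and Trinh, K. 2019. Approximation algorithms for stochastic clustering. *Journal of Machine Learning Research* 20. arXiv:1809.02271.

Hochbaum, D. S.; and Maass, W. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1): 130–136.

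Hochbaum, D. S.; and Shmoys, D. B. 1985. A best possible heuristic for the k-center problem. *Mathematics of Operations Research* 10(2): 180–184.

Malkomes, G.; Kusner, M. J.; Chen, W.; Weinberger, K. Q.; and Moseley, B. 2015. Fast distributed k-center clustering with outliers on massive data. In *NIPS*.

Matoušek, J. 1995. Approximations and optimal geometric divide-and-conquer. *Journal of Computer and System Sciences* 50(2): 203–208.

Megiddo, N. 1983. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM* 30(4): 852–865.

Yaroslavtsev, G.; and Vadapalli, A. 2018. Massively parallel algorithms and hardness for single-linkage clustering under $\ell_p$ distances. In *ICML*.
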